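# Hidden memory and exact R-orders of shifted super-Halley methods for a class of Hammerstein equations

Claude

*Autonomous unpublished manuscript*

**Abstract** The modified super-Halley methods of Wang, Kou and Gu, and their two-step improvement by Wang, Shi and Kou, evaluate the second derivative at a shifted point in order to imitate a third derivative. We ask what the shift achieves when no third derivative exists. We consider Hammerstein equations on $[0,1]$ with the Dirichlet Green kernel, a $C^3$ free term and a nonlinearity with $\alpha$-Hölder second derivative, at a simple solution whose derivative does not vanish. Over this class, the worst-case R-orders of the two families are exactly $(3+\sqrt{17+8\alpha})/2$ and $\min\{5+2\alpha,6\}$, for $0<\alpha\le1$. The first value comes from a resonance between consecutive steps. For $\alpha\ne\frac12,1$, an explicit Weierstrass nonlinearity produces errors with $\|e_{n+1}\|\asymp\|e_n\|^3\|e_{n-1}\|^{2+2\alpha}$, although the method has no memory. Jarratt's method has the same worst-case order on this class.

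**Keywords** Super-Halley method · Jarratt's method · Recurrence relations · Hammerstein equation · R-order of convergence

**Mathematics Subject Classifications (2020)** 65J15 · 47H30 · 45G10

## 1 Introduction

The order of an iterative method for an equation $F(x)=0$ in a Banach space is usually derived from the smoothness of $F$. A standard source of operators with limited smoothness is the Hammerstein equation

$$F(x)=x-u-G[H(x)]=0,\qquad G[h](s)=\int_0^1G(s,t)h(t)\,dt,\tag{1.1}$$

in $C[0,1]$, where $G(s,t)=\min\{s,t\}-st$.

We study the following methods. Fix a probability measure $\nu$ on $[0,1]$ with mean $1/3$. Given $x$, put

$$\Gamma=F'(x)^{-1},\quad w=\Gamma F(x),\quad B=\int F''(x-tw)\,d\nu(t),\quad K=\Gamma Bw,$$

$$z=x-\left[I+\tfrac12K+\tfrac12K^2+K^3\Phi(K)\right]w,\tag{1.2}$$

$$\hat x=z-\left[I-A+\delta A^2\right]\Gamma F(z),\qquad A=\Gamma B(z-x).\tag{1.3}$$

Here $\delta\in\mathbb R$, and $\Phi$ is any operator function that is bounded for small $\|K\|$. Method (M1) is the iteration $x\mapsto z$, and method (M2) is the iteration $x\mapsto\hat x$.

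When $\nu$ is the point mass at $1/3$, (M1) is the family of Wang, Kou and Gu [13] and (M2) is that of Wang, Shi and Kou [14]. We have absorbed their higher powers of $K$ into $\Phi$. The uniform distribution on $[\theta,\frac23-\theta]$, $0\le\theta<\frac13$, with $\Phi=0$, turns (M1) into the method of Ezquerro and Hernández [5]. The choice $\theta=0$, $\Phi(K)=\frac12(I-K)^{-1}$ gives Jarratt's method [7]. In all these cases $\int t^2d\nu\le4/27<1/6$.

If $F'''$ is $q$-Hölder continuous, the R-order is at least $3+q$ for the methods of [5, 13] and at least $5+q$ for those of [14]. Related work treats third-order methods for Hammerstein equations [2], and other multipoint families under continuity conditions on $F''$ [12]. These results bound the order from below in terms of the smoothness of $F$.

The purpose of the shift $1/3$ is to cancel an error term containing $F'''$. It is therefore natural to ask what the shift does for (1.1) when $H''$ is only $\alpha$-Hölder continuous. Taylor's formula then gives the orders $2+\alpha$ and $3+2\alpha$. We show that, for $u\in C^3$ and at simple solutions without critical points, the worst-case R-orders of all the methods named above are exactly

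$$\rho(\alpha)=\frac{3+\sqrt{17+8\alpha}}2\quad\text{for (M1)},\qquad \min\{5+2\alpha,6\}\quad\text{for (M2)}.$$

In this setting (M1) keeps an order above $3.56$ however small $\alpha>0$ is, and (M2) has order six once $H''$ is $\frac12$-Hölder continuous. For $\alpha<\frac12$ we also show that exactly one measure $\nu$ preserves the order six of (M2).

Orders such as $\rho(\alpha)$ are familiar for methods with memory [10], also under Hölder conditions [8]. Here the memory is stored in the iterate. A step from an error of size $\varepsilon$ leaves a ripple of frequency about $1/\varepsilon$, which is negligible in the max-norm. The next step multiplies the second derivative of this ripple by $H''$. Both oscillate at the same frequency, and the mean value of their product dominates the new error.

Several ingredients have precedents. Ulbrich [11] combines a smoothing operator with nondegeneracy of the solution to obtain rates for semismooth Newton methods. The gain of regularity by integration along a curve is central to [4]. We use Littlewood–Paley theory and the idea of Bony's resonant product [3, Ch. 2], Hölder estimates from Nash–Moser theory [6, Appendix A], and a classical argument from phase retrieval (cf. [1]). We know of no earlier description of the resonance between steps or of the resulting orders.

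Our results are local, and they concern the iteration in $C[0,1]$ rather than a fixed discretization. Section 2 gives error formulas and oscillatory estimates, and Section 3 derives recurrence relations. Section 4 determines the R-orders, and Section 5 gives an example.

## 2 Some preliminary results

We assume:

(C1) $u\in C^3[0,1]$, $H\in C^2(\mathbb R)$, and $g=H''$ is locally $\alpha$-Hölder continuous, $0<\alpha\le1$;

(C2) $F(x^*)=0$ and $F'(x^*)$ is invertible;

(C3) $(x^*)'$ has no zero in $[0,1]$.

Since $(x^*)''=u''-H(x^*)$, we have $x^*\in C^3$.

We write $\|\cdot\|$ for the sup-norm and $|\cdot|_\sigma$ for the norm of $C^\sigma[0,1]$, $0\le\sigma\le2$. The notation $a\lesssim b$ means $a\le Cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. A function is $O_\sigma(a)$ if its $C^\sigma$ norm is $\lesssim a$, and $O(a)=O_0(a)$. We use the interpolation inequality $|h|_{(1-t)\sigma+t\tau}\lesssim|h|_\sigma^{1-t}|h|_\tau^t$ and the elementary facts

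$$(Gh)''=-h,\qquad |Gh|_2\lesssim\|h\|,\qquad |Gh|_1\lesssim\sup_s\Big|\int_0^sh\Big|,\qquad \|G[h']\|+\|G[h'']\|\lesssim\|h\|.\tag{2.1}$$

For $x$ near $x^*$ put

$$e=x-x^*,\quad\varepsilon=\|e\|,\quad p=w-e,\quad d=z-x^*,\quad\hat e=\hat x-x^*.$$

Let $\tilde\nu$ be the image of $\nu$ under $t\mapsto1-t$, and define signed measures on $[0,1]$ by

$$\mu_1=dt-\tilde\nu,\qquad\mu_2=t\,dt-\tfrac12\tilde\nu.$$

Then $\mu_1$ annihilates constants and $\int t\,d\mu_1=-\frac16$, while $\mu_2$ annihilates affine functions. We have $\mu_2=0$ exactly when $\nu$ is the measure

$$\nu_*=2(1-t)\,dt.$$

For a continuous function $f$ on $\mathbb R$ set

$$D_kf=e^k\int f(x^*+te)\,d\mu_k(t)\quad(k=1,2),\qquad D_0f=\int\big[f(x-te)-f(x-te-tp)\big]\,d\nu(t).$$

**Lemma 1** *Let $\kappa$ bound $|H'|$ and $|H''|$ near the range of $x^*$. For small $\varepsilon$,*

$$p=\Gamma G\Big[e^2\int_0^1t\,g(x^*+te)\,dt\Big]=O_2(\kappa\varepsilon^2),\tag{2.2}$$

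$$d=T+O_2(\kappa\|T\|+\kappa^3\varepsilon^4),\qquad T=-G\big[D_2g+\tfrac12e^2D_0g\big],\tag{2.3}$$

$$\hat e=U+O_2(\kappa\|U\|+\kappa^2\varepsilon^2\|d\|),\qquad U=-G\big[(D_1g+eD_0g)\,d\big].\tag{2.4}$$

*In particular, $|d|_2+|\hat e|_2\lesssim\kappa\varepsilon^2$. The constants depend only on the method and on upper bounds for $\kappa$ and $\|F'(x^*)^{-1}\|$.*

*Proof* Put $S=\Gamma G$. From $Sh=Gh+G[H'(x)Sh]$ we get $|Sh-Gh|_2\lesssim\kappa\|Gh\|$ and $|Sh|_2\lesssim\|h\|$. Taylor's formula gives $F(x)=F'(x)e+GR$ with $R=e^2\int_0^1tg(x^*+te)\,dt$. This proves (2.2).

Let $g_\nu=\int g(x-tw)\,d\nu(t)$. Then $Kh=-S[g_\nu wh]=O_2(\kappa\varepsilon\|h\|)$, and

$$R-\tfrac12g_\nu e^2=D_2g+\tfrac12e^2D_0g.$$

Since $w^2=e^2+2wp-p^2$, it follows that

$$-\tfrac12Kw=p-Kp-V,\qquad V=S\big[D_2g+\tfrac12e^2D_0g+\tfrac12g_\nu p^2\big].$$

Substitution in (1.2) gives $d=-(I+K)V-K^2p-K^3\Phi(K)w$. This proves (2.3) and the bound $|d|_2\lesssim\kappa\varepsilon^2$.

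Next, $Ah=-S[g_\nu(d-e)h]=O_2(\kappa\varepsilon\|h\|)$ and $\Gamma F(z)=(I+A)d-S[ad]$, where

$$a=\int_0^1H'(x^*+td)\,dt-H'(x)-g_\nu(d-e)=-D_1g-eD_0g+O(\kappa\|d\|).$$

Hence $\hat e=[(1-\delta)A^2-\delta A^3]d+(I-A+\delta A^2)S[ad]$, which gives (2.4). □

We say that a bounded function on $\mathbb R$ has *frequency* $\lambda>1$ if its Fourier transform is supported in $\lambda/2\le|\zeta|\le2\lambda$. It has frequency $1$ if the support lies in $[-2,2]$. We use three standard facts [3, Ch. 2]:

- If $f$ has frequency $\lambda$, then $\|f^{(j)}\|\lesssim\lambda^j\|f\|$.
- A bounded function $Q$ with spectrum in $\lambda/4\le|\zeta|\le4\lambda$ equals $Q_2''$ for some $Q_2$ with $\|Q_2\|\lesssim\lambda^{-2}\|Q\|$.
- For $0<\alpha<1$, every $f\in C^\alpha(\mathbb R)$ is a sum $\sum\lambda^{-\alpha}f_\lambda$ over $\lambda=1,2,4,\dots$, where $f_\lambda$ has frequency $\lambda$ and $\|f_\lambda\|\lesssim\|f\|_{C^\alpha}$.

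**Lemma 2** *Let $\Psi(\xi,s)$ be bounded and continuous on $\mathbb R\times[0,1]$, with frequency $\lambda$ in $\xi$. Put $M_\sigma=\sup_\xi|\Psi(\xi,\cdot)|_\sigma$ and $h(s)=\Psi(x^*(s),s)$. Then, for $\sigma,\tau\in[0,2]$,*

$$|Gh|_\tau\lesssim\lambda^{\tau-2}M_0+\lambda^{-\sigma}M_\sigma.$$

*Proof* The case $\lambda=1$ follows from (2.1), so let $\lambda>1$. By (C3), there is a linear operator $\mathcal E$ that extends $\psi\circ(x^*)^{-1}$ to $\mathbb R$ and is bounded from $C^\sigma[0,1]$ to $C^\sigma(\mathbb R)$ for all $\sigma\in[0,2]$. Take a Schwartz function $\varphi$ whose Fourier transform equals $1$ near $0$ and is supported in $[-\frac14,\frac14]$. Define

$$Q(\xi)=\int\varphi(y)\,\big(\mathcal E\Psi(\xi,\cdot)\big)(\xi-y/\lambda)\,dy.$$

Then $\|Q\|\lesssim M_0$. The moments of $\varphi$ of positive order vanish, so $\|h-Q\circ x^*\|\lesssim\lambda^{-\sigma}M_\sigma$.

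The function $Q$ is the restriction to the diagonal of a bounded function with spectrum in $\{\lambda/2\le|\zeta_1|\le2\lambda,\ |\zeta_2|\le\lambda/4\}$. Its spectrum therefore lies in $\lambda/4\le|\zeta|\le4\lambda$, and $Q=Q_2''$ with $\|Q_2\|\lesssim\lambda^{-2}M_0$. Integration by parts gives

$$G[Q\circ x^*](s)=-\int_0^1\frac1{(x^*)'(t)}\,\partial_t\Big(\frac{G(s,t)}{(x^*)'(t)}\Big)\,d\big[Q_2(x^*(t))\big].$$

The integrand is bounded and has bounded variation, uniformly in $s$. A second integration by parts gives $\|G[Q\circ x^*]\|\lesssim\lambda^{-2}M_0$. Interpolation with $|G[Q\circ x^*]|_2\lesssim M_0$ completes the proof. □

**Lemma 3** *Let $|e|_2$ be small and put $E=|e|_1$. If $f$ has frequency $\lambda$ and $\|f\|\le1$, then*

$$|G[D_2f]|_\tau\lesssim\lambda^{\tau-2}\varepsilon^2\min\{1,\lambda\varepsilon\}^2+\lambda^{2-\sigma}\varepsilon^3|e|_\sigma\qquad(\sigma,\tau\in[0,2]),\tag{2.5}$$

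$$|G[\psi D_1f]|_{2-\sigma}\lesssim E^{1+\sigma}\min\{1,\lambda E\}^{1-\sigma}|\psi|_\sigma\qquad(\sigma\in[0,1]).\tag{2.6}$$

*If $f$ is any continuous function with $|f|\le1$ near the range of $x^*$, then*

$$|G[\psi D_0f]|_1\lesssim\varepsilon^2|\psi|_1,\qquad|G[\psi D_1f]|_1\lesssim E^2|\psi|_1.\tag{2.7}$$

*Proof* Fix $\xi$ and let $\phi_k(y)=y^k\int f(\xi+ty)\,d\mu_k(t)$. Since $\mu_2$ annihilates affine functions, for $|y|\le\varepsilon$ we have

$$|\phi_2(y)|\lesssim\varepsilon^2\min\{1,\lambda\varepsilon\}^2,\qquad|\phi_2^{(j)}(y)|\lesssim\lambda^2\varepsilon^{4-j}\quad(j=0,1,2).$$

The chain rule, together with $|e|_{\sigma-1}|e|_1\lesssim\varepsilon|e|_\sigma$ when $\sigma>1$, gives

$$|\phi_2(e)|_\sigma\lesssim\lambda^2\varepsilon^3|e|_\sigma.\tag{2.8}$$

Now Lemma 2 yields (2.5). Similarly, $\|\phi_1(e)\|\lesssim E\min\{1,\lambda E\}$ and $|\phi_1(e)|_1\lesssim\lambda E^2$. Interpolating, multiplying by $\psi$ and applying Lemma 2 with $\tau=2-\sigma$, we obtain (2.6).

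For (2.7) we may assume, by uniform approximation, that $f$ is smooth. If $|y-x^*|_2$ and $|h|_2$ are small, then

$$f(y+h)-f(y)=\int_0^1\frac{h}{y'+th'}\,\big(f(y+th)\big)'\,dt.$$

Integration by parts in $s$ and (2.1) give $|G[\psi(f(y+h)-f(y))]|_1\lesssim|\psi h|_1$. Both bounds follow, since $|p|_2\lesssim\varepsilon^2$ and $\mu_1$ has total mass zero. □

## 3 Recurrence relations for the methods

To follow the ripple left by a step, we measure the error in a second norm. For $0<\alpha<1$ put

$$N=|e|_{2-\alpha},\qquad\ell=\log(1/\varepsilon).$$

**Lemma 4** *Let $0<\alpha<1$, let $|e|_2>0$ be small, and let $\tau\in\{\alpha,1,2-\alpha\}$. Then*

$$|G[D_2f]|_\tau\lesssim\|f\|_{C^\alpha}\big(\varepsilon^{4+\alpha-\tau}+\ell\varepsilon^3N\big)\qquad(f\in C^\alpha(\mathbb R)),\tag{3.1}$$

$$d=-G[D_2g]+O_1(\ell\varepsilon^3N),\tag{3.2}$$

$$|d|_\tau\lesssim\varepsilon^{4+\alpha-\tau}+\ell\varepsilon^3N,\tag{3.3}$$

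$$|\hat e|_{2-\alpha}\lesssim\ell^2\varepsilon^3N^{\min\{2+2\alpha,3\}}.\tag{3.4}$$

*Proof* Let $\|f\|_{C^\alpha}=1$ and write $f=\sum\lambda^{-\alpha}f_\lambda$. The terms with $\lambda>\varepsilon^{-2/\alpha}$ have total sup-norm $\lesssim\varepsilon^2$, so they contribute $O_2(\varepsilon^4)$ to $G[D_2f]$. There are $O(\ell)$ other terms. By (2.5) with $\sigma=2-\alpha$, they contribute at most a constant times

$$\varepsilon^2\sum_\lambda\lambda^{\tau-2-\alpha}\min\{1,\lambda\varepsilon\}^2+\ell\varepsilon^3N.$$

The first term is $\lesssim\varepsilon^{4+\alpha-\tau}$ for $\tau>\alpha$, and $\lesssim\ell\varepsilon^4$ for $\tau=\alpha$. This proves (3.1). It applies to $g$ after a cutoff away from the range of $x^*$.

By (2.7), $|G[e^2D_0g]|_1\lesssim\varepsilon^3N$. By (2.2), $\|D_0g\|\lesssim\varepsilon^{2\alpha}$, so also $|G[e^2D_0g]|_2\lesssim\varepsilon^{2+2\alpha}$. In particular $\|T\|\lesssim\ell\varepsilon^3N$, and (2.3) gives (3.2) and (3.3).

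Finally, summing (2.6) with $\sigma=\alpha$ gives

$$|G[dD_1g]|_{2-\alpha}\lesssim E^{1+\alpha}|d|_\alpha\sum_\lambda\lambda^{-\alpha}\min\{1,\lambda E\}^{1-\alpha}\lesssim\ell E^{\min\{1+2\alpha,2\}}|d|_\alpha.$$

Also $|G[edD_0g]|_2\lesssim\varepsilon^{1+2\alpha}\|d\|$. Since $E\lesssim N$ and $|d|_\alpha\lesssim\ell\varepsilon^3N$, formula (2.4) gives (3.4). □

## 4 R-order of convergence

For a sequence $x_n\to x^*$, write $e_n=x_n-x^*$ and $\varepsilon_n=\|e_n\|$. Its R-order in the sense of [9, §9.2] is $\liminf_n(\log1/\varepsilon_n)^{1/n}$, which is infinite if the iteration terminates.

### 4.1 Convergence theorem

**Theorem 1** *Assume (C1)–(C3). Both methods converge to $x^*$ from every $x_0\in C[0,1]$ close enough to $x^*$. Every sequence of iterates converging to $x^*$ has R-order at least $\rho(\alpha)$ for (M1), and at least $\min\{5+2\alpha,6\}$ for (M2). If $\nu=\nu_*$, the R-orders are at least $4$ and $6$.*

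*Proof* Lemma 1 gives $|e_{n+1}|_2\lesssim\varepsilon_n^2$. This proves local convergence and shows that $|e_n|_2\to0$. We may assume that the iteration does not terminate. We may also assume $\alpha<1$, since the case $\alpha=1$ follows by letting $\alpha\uparrow1$.

The number $\rho=\rho(\alpha)$ satisfies $3<\rho<4$ and $\rho(\rho-3)=2+2\alpha$. For (M1), relation (3.3) gives

$$\varepsilon_{n+1}\lesssim\ell_n\varepsilon_n^3N_n,\qquad N_{n+1}\lesssim\varepsilon_n^{2+2\alpha}+\ell_n\varepsilon_n^3N_n.$$

Put $t_n=\max\{\varepsilon_n,N_n^{1/(\rho-3)}\}$, which tends to zero. Then

$$\varepsilon_{n+1}\lesssim t_n^\rho\log(1/t_n),\qquad N_{n+1}\lesssim t_n^{\rho(\rho-3)}\log(1/t_n).$$

Hence, for every $\rho'<\rho$, we have $t_{n+1}\le t_n^{\rho'}$ for large $n$. This proves the bound for (M1).

For (M2), relation (3.4) gives $N_{n+1}\lesssim N_n^{\min\{5+2\alpha,6\}}\log^2(1/N_n)$, and we conclude in the same way.

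If $\nu=\nu_*$, then $D_2=0$. Lemma 1 and (2.7) give $|d|_1\lesssim|e|_1^4$ and $|\hat e|_1\lesssim|e|_1^2|d|_1\lesssim|e|_1^6$. □

**Remark** Suppose that each step of (M1) is followed by the Picard step $z\mapsto z-F(z)$. The new error is $G[H(z)-H(x^*)]=O_2(\|d\|)$, so (3.3) gives R-order at least four for every $\alpha>0$. The Picard map need not be a contraction. It helps because it damps the ripple.

### 4.2 The resonant sums

Let $m_k(y)=\int\exp(ity)\,d\mu_k(t)$ for $k=1,2$. On the real line,

$$|m_k(y)|\lesssim\min\{1,|y|\}^k,\qquad|m_k'(y)|\lesssim\min\{1,|y|\}^{k-1}.\tag{4.1}$$

For $b>1$ and $0<\alpha<1$, let $\Lambda=\{1,b,b^2,\dots\}$. The resonances will be described by the even functions

$$W_1(y)=\sum_{\lambda\in\Lambda}\lambda^{-2\alpha}\operatorname{Re}m_2(\lambda y),\qquad W_2(y)=\sum_{\lambda\in\Lambda}\lambda^{-2-2\alpha}\operatorname{Re}(m_1\overline{m_2})(\lambda y).$$

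For $r>0$, put

$$Z_1(r)=\int t^r\,d\mu_2(t),\qquad Z_2(r)=\iint|t-t'|^r\,d\mu_1(t)\,d\mu_2(t').$$

**Lemma 5**

(a) *If $Z_1(2\alpha)\ne0$ and $b$ is close to $1$, then $W_1$ has one sign and $|W_1(y)|\asymp|y|^{2\alpha}$ for small $y\neq0$. If $Z_2(2+2\alpha)\ne0$, the same holds for $W_2$ with exponent $2+2\alpha$.*

(b) *If $\nu\ne\nu_*$, the zeros of $Z_1$ and $Z_2$ in $(0,\infty)$ are isolated.*

(c) *If $\nu$ is the point mass at $1/3$, then $Z_1(r)\ne0$ for $r\ne1$, and $Z_2(r)>0$ for $r>2$.*

*Proof* (a) Extending the sum $W_1$ to all integer powers of $b$ changes it by $O(y^2)$, for fixed $b$. The extended sum, multiplied by $|y|^{-2\alpha}\log b$, is a Riemann sum in the variable $\log\xi$ for

$$\int_0^\infty\frac{\operatorname{Re}m_2(\xi)}{\xi^{1+2\alpha}}\,d\xi=-Z_1(2\alpha)\int_0^\infty\frac{1-\cos\xi}{\xi^{1+2\alpha}}\,d\xi\ne0.$$

In that variable the integrand is continuous and decays exponentially at both ends. So the Riemann sums converge uniformly in $y$ as $b\downarrow1$, which proves the claim for $W_1$.

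The measure $\mu_1\otimes\mu_2$ annihilates $1$ and $(t-t')^2$, so $\operatorname{Re}(m_1\overline{m_2})(\xi)=O(\xi^4)$. The same argument therefore applies to $W_2$, with limit

$$Z_2(2+2\alpha)\int_0^\infty\frac{\cos\xi-1+\xi^2/2}{\xi^{3+2\alpha}}\,d\xi\neq0.$$

(b) Both functions are analytic, so it suffices to show that neither vanishes identically. If $Z_1\equiv0$, all moments of $\mu_2$ vanish, and $\nu=\nu_*$.

If $Z_2\equiv0$, then $\operatorname{Re}(m_1\overline{m_2})\equiv0$ by its power series. Hence $P=2m_2-m_1$ and $\tilde P=2m_2+m_1$ have equal moduli on $\mathbb R$. Both are entire of exponential type, and $\tilde P(y)\tilde P(-y)=P(y)P(-y)$ on $\mathbb C$. Now

$$P(2y)=\int_0^1(2t-1)\exp(2ity)\,dt=i\exp(iy)\,\frac{\sin y-y\cos y}{y^2}.$$

This function has only real zeros, because the Bessel function $J_{3/2}$ does [15, §15.25]. So $\tilde P$ has only real zeros too, and they agree with those of $P$, with multiplicities.

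Hadamard's factorization theorem gives $\tilde P(y)=c\exp(iay)P(y)$, where the equality of moduli forces $|c|=1$ and $a\in\mathbb R$. Thus $2\mu_2+\mu_1$ is $c$ times a translate of $(2t-1)\,dt|_{[0,1]}$. It is real and supported in $[0,1]$, so $a=0$ and $c=\pm1$. Consequently $\mu_1=0$ or $\mu_2=0$. Since $\int t\,d\mu_1\neq0$, we get $\nu=\nu_*$.

(c) The first assertion follows from the strict Jensen inequality for the probability measure $2t\,dt$, whose mean is $2/3$. For the second, direct integration gives

$$(r+1)(r+2)Z_2(r)=1-\frac{3r+10}6\Big(\frac23\Big)^{r+1}-\frac{9r+16}6\Big(\frac13\Big)^{r+1}.$$

The right side vanishes at $r=2$, and both subtracted terms decrease strictly for $r\ge2$. □

To exclude cancellation along an entire sequence of iterates, we use a cone. For $0<\vartheta\le\frac18$ let

$$\mathcal K=\big\{e\in C[0,1]\setminus\{0\}:\ e(s)\ge(\min\{s,1-s\}-\vartheta)\|e\|\ \text{ for all }s\big\}.$$

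Every $e\in\mathcal K$ satisfies $e\ge-\vartheta\|e\|$ on $[0,1]$ and $e\ge\|e\|/8$ on $[\frac14,\frac34]$.

**Lemma 6** *Let $\phi$ be continuous, with $-C\vartheta^3\le\phi\le C$ on $[0,1]$ and $\phi\ge c>0$ on $[\frac14,\frac34]$. If $\vartheta$ is small in terms of $c$ and $C$, then $\|e-G\phi\|\le\vartheta^2$ implies $e\in\mathcal K$ and $\|e\|\asymp1$.*

*Proof* The function $h=G[\max\{\phi,0\}]$ is concave and nonnegative, so $h(s)\ge\min\{s,1-s\}\|h\|$. Also $c/16\le\|h\|\le C$ and $\|e-h\|\le\vartheta^2+C\vartheta^3$. Hence $\|e\|\asymp1$ and

$$e(s)\ge\min\{s,1-s\}\|e\|-2(\vartheta^2+C\vartheta^3).$$

The subtracted term is at most $\vartheta\|e\|$ for small $\vartheta$. □

### 4.3 The exact R-orders

Consider the equation and starting point defined by

$$x^*(s)=s,\quad H''(\xi)=\kappa(\xi-2)+f(\xi),\quad H(0)=H'(0)=0,\quad u=x^*-G[H(x^*)],\quad x_0=x^*+\varepsilon_0.\tag{4.2}$$

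Here $f$ is either zero or the Weierstrass function

$$f(\xi)=\kappa^3\sum_{\lambda\in\Lambda}\lambda^{-\alpha}\cos\lambda\xi,\qquad\|f\|_{C^\alpha}\lesssim\kappa^3.\tag{4.3}$$

For small $\kappa>0$, conditions (C1)–(C3) hold, $|H'|+|H''|\lesssim\kappa$ on $[-1,2]$, and $\|F'(x^*)^{-1}\|\le2$.

**Theorem 2** *In (4.2), let $\kappa>0$ be sufficiently small, and let $\varepsilon_0>0$ be sufficiently small in terms of $\kappa$. In (b) and (c), let $f$ be given by (4.3), with $b$ fixed beforehand by Lemma 5(a).*

(a) *If $f=0$, then $\varepsilon_{n+1}\asymp\kappa^2\varepsilon_n^4$ for (M1), and $\varepsilon_{n+1}\asymp\kappa^3\varepsilon_n^6$ for (M2).*

(b) *If $0<\alpha<1$, $\int t^2d\nu\ne\frac16$ and $Z_1(2\alpha)\ne0$, then (M1) satisfies*

$$\varepsilon_{n+1}\asymp\kappa^6\varepsilon_n^3\varepsilon_{n-1}^{2+2\alpha}\qquad(n\ge1).$$

(c) *If $0<\alpha<\frac12$ and $Z_2(2+2\alpha)\ne0$, then (M2) satisfies*

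$$\varepsilon_{n+1}\asymp\kappa^6\varepsilon_n^{5+2\alpha}\qquad(n\ge0).$$

*Proof* We choose $\vartheta$, then $\kappa$, then $\varepsilon_0$. Implied constants are independent of these three numbers and of $n$. The symbol $o(\cdot)$ refers to $\varepsilon_0\to0$ with $\kappa$ fixed, uniformly in $n$. By Lemma 1, $|e_n|_2=o(1)$. Integration by parts gives

$$\|G[\psi\exp(i\zeta s)]\|\lesssim|\psi|_1/|\zeta|.\tag{4.4}$$

For $\lambda,\lambda'\in\Lambda$, every nonzero number $\lambda\pm\lambda'$ has modulus $\gtrsim\max\{\lambda,\lambda'\}$.

**(a)** Here $D_2g=0$, $D_1g=-\kappa e^2/6$ and $D_0g=\kappa p/3$. By (2.2), $p=-\frac\kappa2G[(2-s)e^2]+O(\kappa^2\varepsilon^2)$. Lemma 1 gives

$$d=\frac{\kappa^2}{12}G\big[e^2G[(2-s)e^2]\big]+O(\kappa^3\varepsilon^4)\tag{4.5}$$

and $\hat e=\frac\kappa6G[e^2d]+O(\kappa^4\varepsilon^6)$. Since $e_0\in\mathcal K$, the assertion follows from Lemma 6 by induction.

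**(b)** We have $D_2g=D_2f$. By (3.1) and (3.2), there is a constant $C_0$ such that

$$|e_{n+1}|_1\le C_0\kappa^3\varepsilon_n^{3+\alpha}\qquad\text{whenever }\ \ell_nN_n\le\kappa^3\varepsilon_n^\alpha.\tag{4.6}$$

We prove by induction that, for $n\ge1$,

$$e_n\in\mathcal K\cup(-\mathcal K),\qquad\varepsilon_n\ge\kappa^{5/2}\varepsilon_{n-1}^4,\qquad|e_n|_1\le C_0\kappa^3\varepsilon_{n-1}^{3+\alpha}.\tag{4.7}$$

The error $e_0$ is constant. By (2.7), and by (2.5) with $\tau=0$ and $\sigma=2$, the function $f$ contributes $O(\kappa^3\varepsilon_0^4)$ to $T$ in the first step. So (4.5) holds for that step. Lemma 6 and (4.6) then give (4.7) for $n=1$.

Assume (4.7) up to $n$. Write $e=e_n$, $\varepsilon=\varepsilon_n$, $e_-=e_{n-1}$ and $\eta=\varepsilon_{n-1}$. Mark the other quantities of the preceding step with a superscript minus, and put

$$M=\kappa^6\varepsilon^3\eta^{2+2\alpha}.$$

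The induction hypothesis gives

$$\varepsilon^4\le\varepsilon^3|e|_1=o(M),\qquad\kappa^9\varepsilon^2\eta^{6+2\alpha}\le\kappa^{1/2}M,\qquad|e_-|_1=o(\eta^\alpha).\tag{4.8}$$

The last relation is clear for $n=1$. For $n\ge2$ it follows from (4.7) at $n-1$, because $(3+\alpha)/4>\alpha$.

*Step 1: the ripple.* By (2.2), $\|D_0^-g\|\lesssim\kappa^{3+\alpha}\eta^{2\alpha}+\eta^2$. By (2.3) and (4.7), $\|T^-\|\lesssim\varepsilon+\eta^4=o(\eta^{2+2\alpha})$. Differentiating (2.3) twice for the preceding step, we obtain

$$e''=D_2^-f+O(\kappa^{3+\alpha}\eta^{2+2\alpha}),\qquad|e|_2\lesssim\eta^{2+\alpha}.\tag{4.9}$$

*Step 2: its effect on the next error.* By (2.7) and (4.8), $T=-G[D_2f]+o(M)$. Split the series (4.3) as $f=f_<+f_>$ at the frequency $L=\eta^{-4/3}$. By (2.5) with $\tau=0$ and $\sigma=2$,

$$\|G[D_2f_>]\|+\|e^3e''f_>\|\lesssim L^{-\alpha}\varepsilon^3|e|_2=o(M).$$

Taylor's formula gives

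$$D_2f_<=c_\nu e^4f_<''+O(\varepsilon^5L^{3-\alpha}),\qquad c_\nu=\tfrac12\int t^2d\mu_2=\tfrac14\Big(\tfrac16-\int t^2d\nu\Big)\ne0.$$

The remainder is $o(M)$, since $\varepsilon^2\lesssim\eta^{6+2\alpha}$. Next,

$$e^4f_<''=(e^4f_<)''-2\big((e^4)'f_<\big)'+(e^4)''f_<.$$

So (2.1) yields $G[e^4f_<'']=4G[e^3e''f_<]+O(\kappa^3\varepsilon^2|e|_1^2)$. The last term is $O(\kappa^{1/2}M)$ by (4.7) and (4.8). Inserting (4.9), we find

$$T=-4c_\nu G[e^3fD_2^-f]+O(\kappa^{\alpha/2}M).$$

*Step 3: resonance.* We have

$$fD_2^-f=\kappa^6e_-^2\sum_{\lambda,\lambda'\in\Lambda}(\lambda\lambda')^{-\alpha}\cos(\lambda's)\operatorname{Re}\big[m_2(\lambda e_-)\exp(i\lambda s)\big].$$

Expand each product into terms with the factors $\exp(i(\lambda\pm\lambda')s)$. The terms of frequency zero add up to $\frac12\kappa^6e_-^2W_1(e_-)$. By (4.1) and (4.4), the other terms contribute to $T$ at most a constant times

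$$\kappa^6\sum_{\lambda\in\Lambda}\lambda^{-1-\alpha}\Big(\varepsilon^2|e|_1\eta^2\min\{1,\lambda\eta\}^2+\varepsilon^3|e_-|_1\lambda\eta^2\min\{1,\lambda\eta\}\Big)\lesssim\kappa^6\big(\varepsilon^2|e|_1\eta^{3+\alpha}+\varepsilon^3|e_-|_1\eta^{2+\alpha}\big).$$

This is $O(\kappa^{1/2}M)$ by (4.7) and (4.8). Hence (2.3) gives the error equation

$$e_{n+1}=-2c_\nu\kappa^6\,G\big[e_n^3\,e_{n-1}^2\,W_1(e_{n-1})\big]+O(\kappa^{\alpha/2}M).\tag{4.10}$$

*Step 4: closing the induction.* Divide (4.10) by $M$. By Lemma 5(a), we can apply Lemma 6, after a change of sign if necessary. It gives $e_{n+1}\in\mathcal K\cup(-\mathcal K)$ and $\varepsilon_{n+1}\asymp M$. Since $\varepsilon^4=o(M)$, the second condition in (4.7) also holds at $n+1$. Finally,

$$N_n\lesssim|e|_1^\alpha|e|_2^{1-\alpha}\lesssim\eta^{2+2\alpha}\le(\kappa^{-5/2}\varepsilon)^{(1+\alpha)/2}.$$

Thus $\ell_nN_n=o(\varepsilon^\alpha)$, and (4.6) gives the third condition.

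**(c)** Let $\beta=(1-2\alpha)/7$. We prove by induction that

$$e_n\in\mathcal K\cup(-\mathcal K),\qquad N_n\le\varepsilon_n^{1-\beta}.$$

This is clear for $n=0$. Assume it for $e=e_n$, and put $M=\kappa^6\varepsilon^{5+2\alpha}$. Then $\ell N^6=o(M)$.

For $\lambda\ge1$ and $\psi\in C^{2-\alpha}$, let $Y=G[\psi\exp(i\lambda s)]-\lambda^{-2}\psi\exp(i\lambda s)$. Integration by parts gives

$$Y'(s)=\text{const}-\frac i\lambda\int_0^s\psi'(t)\exp(i\lambda t)\,dt-\lambda^{-2}\psi'(s)\exp(i\lambda s).$$

The integral is $O(\lambda^{\alpha-1}|\psi|_{2-\alpha})$, because $\psi'\in C^{1-\alpha}$. The boundary values of $Y$ are $O(\lambda^{-2}\|\psi\|)$, and this controls the constant. Hence $|Y|_1\lesssim\lambda^{\alpha-2}|\psi|_{2-\alpha}$.

Apply this to $\psi=e^2m_2(\lambda e)$ for $\lambda\le L=\varepsilon^{-2/\alpha}$. By (2.8), $|\psi|_{2-\alpha}\lesssim\lambda^2\varepsilon^3N$. The frequencies above $L$ contribute $O_2(\varepsilon^4)$ to $G[D_2f]$. So (3.2) gives

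$$d=d_0+O_1(\ell N^4),\qquad d_0=-\kappa^3e^2\sum_{\lambda\in\Lambda,\ \lambda\le L}\lambda^{-2-\alpha}\operatorname{Re}\big[m_2(\lambda e)\exp(i\lambda s)\big].$$

We have $\|d_0\|\lesssim\varepsilon^4$ by (4.1), and $|d|_1\lesssim N^3$ by (3.3). Using (2.7) and $D_1g=D_1f-\kappa e^2/6$, we obtain $U=-G[d_0D_1f]+O(\ell N^6)$. Here

$$-d_0D_1f=\kappa^6e^3\sum_{\lambda\le L}\sum_{\lambda'}\lambda^{-2-\alpha}(\lambda')^{-\alpha}\operatorname{Re}\big[m_2(\lambda e)\exp(i\lambda s)\big]\operatorname{Re}\big[m_1(\lambda'e)\exp(i\lambda's)\big].$$

The terms of frequency zero add up to $\frac12\kappa^6e^3W_2(e)+O(\varepsilon^7)$. Every other term has frequency of modulus $\gtrsim\lambda'$. Apart from the factor $\lambda^{-2-\alpha}(\lambda')^{-\alpha}$, its amplitude is $O_1(\lambda^2\lambda'N^6)$ by (4.1). By (4.4), these terms contribute at most a constant times $\sum(\lambda\lambda')^{-\alpha}N^6\lesssim N^6$ to $U$. Thus (2.4) gives

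$$e_{n+1}=\tfrac12\kappa^6\,G\big[e_n^3\,W_2(e_n)\big]+O(\kappa M).$$

Lemmas 5(a) and 6 give $e_{n+1}\in\mathcal K\cup(-\mathcal K)$ and $\varepsilon_{n+1}\asymp M$. By (3.4),

$$N_{n+1}\lesssim\ell^2\varepsilon^{5+2\alpha-(2+2\alpha)\beta}=o(M^{1-\beta}).$$

This completes the induction. □

Now fix $\nu$, $\Phi$ and $\delta$. For $j=1,2$, let $R_j(\alpha)$ be the infimum of the R-orders of (M$j$), taken over all equations and solutions satisfying (C1)–(C3) and all sequences of iterates converging to those solutions.

**Theorem 3** *Let $0<\alpha\le1$.*

(a) *If $\int t^2d\nu\ne\frac16$, then $R_1(\alpha)=(3+\sqrt{17+8\alpha})/2$.*

(b) *If $\nu\ne\nu_*$, then $R_2(\alpha)=\min\{5+2\alpha,6\}$.*

(c) *If $\nu=\nu_*$, then $R_1(\alpha)=4$ and $R_2(\alpha)=6$.*

*For the methods of [13] the infimum is attained whenever $\alpha\ne\frac12$. For those of [14] it is attained for every $\alpha$.*

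*Proof* Theorem 1 gives the lower bounds. Theorem 2(a) gives examples of orders exactly $4$ and $6$. This proves (c), as well as (a) for $\alpha=1$ and (b) for $\alpha\ge\frac12$.

In Theorem 2(b), the numbers $a_n=\log(1/\varepsilon_n)$ satisfy

$$a_{n+1}=3a_n+(2+2\alpha)a_{n-1}+O(1).$$

So $a_n=O(\rho(\alpha)^n)$, and the R-order is exactly $\rho(\alpha)$. In Theorem 2(c) it is exactly $5+2\alpha$.

In the remaining cases of (a) and (b) we have $\nu\neq\nu_*$. By Lemma 5(b), these examples exist for exponents $\alpha'>\alpha$ arbitrarily close to $\alpha$. They also satisfy (C1) with exponent $\alpha$, so letting $\alpha'\downarrow\alpha$ gives the upper bounds. The statements on attainment follow from Lemma 5(c). □

Theorem 3 covers every method named in the introduction. For measures $\nu\ne\nu_*$ with $\int t^2d\nu=\frac16$ it determines $R_2$, but for $R_1$ we have proved only $\rho(\alpha)\le R_1(\alpha)\le4$.

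## 5 An example

We modify the test equation of [5, 14] so that its solution crosses the singular point of the nonlinearity:

$$x(s)=s-\frac12+\frac13\int_0^1G(s,t)\big(|x(t)|^r+x(t)^4\big)\,dt,\qquad2<r\le\frac{10}3.\tag{5.1}$$

On $[-1,1]$ we have $|H|\le\frac23$ and $|H'|\le\frac{22}9$. Since $\|G\|=\frac18$, the right side maps the closed unit ball into itself, with Lipschitz constant at most $\frac{11}{36}$. So that ball contains exactly one solution $x^*$, and (C2) holds.

From $\|(Gh)'\|\le\frac12\|h\|$ we get $(x^*)'\ge\frac23$, so (C3) holds too. The solution increases from $-\frac12$ to $\frac12$, and hence passes through $0$. The guaranteed R-orders for (5.1) compare as follows.

| Exponent | Bound for (M1) from [5, 13] | Theorem 1, (M1) | Bound for (M2) from [14] | Theorem 1, (M2) |
|---|---|---|---|---|
| $r=10/3$ $(\alpha=1)$ | $10/3$ | $4$ | $16/3$ | $6$ |
| $r=5/2$ $(\alpha=1/2)$ | not applicable | $3.791\ldots$ | not applicable | $6$ |
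| $r=7/3$ $(\alpha=1/3)$ | not applicable | $3.717\ldots$ | not applicable | $17/3$ |

In the last two rows $H'''$ is unbounded near $0$, so the hypotheses of [5, 13, 14] fail.
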